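# Feasible-side modifier adaptation is worst-case optimal, up to constants, among deterministic monotone schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real-time optimization (RTO) schemes are often required to keep the plant feasible and never to increase its cost. The modifier-adaptation scheme of Marchetti, Faulwasser and Bonvin offers both guarantees, but it can be slow. This paper determines how much faster a deterministic scheme with the same guarantees can be. We consider possibly nonconvex plants with a fixed number $n$ of inputs in the unit box, exact local measurements, known bounds on the first and second derivatives, and a uniform constraint qualification. To reach an $\varepsilon$-KKT point, every such scheme needs in the worst case at least of the order of $\varepsilon^{-1}$ iterations for $n=1$, $\varepsilon^{-2}/\log^2(1/\varepsilon)$ for $n=2$, and $\varepsilon^{-2}$ for $n\ge3$. This holds even if no constraint becomes active and derivatives of all orders are measured. Modifier adaptation attains all three orders.

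*Keywords:* Real-time optimization; Modifier adaptation; Monotonic cost improvement; Lower complexity bounds

## 1. Introduction

In static real-time optimization, each iterate is an operating point at which the plant actually runs. A poor iterate therefore has a real cost, and one would like all iterates to be feasible and none to be worse than its predecessor. Each iteration also takes time, which raises the question of how many iterations these guarantees require.

Bunin et al. [6] gave sufficient conditions for feasible and improving RTO iterates. Marchetti et al. [14] obtained both properties by adding quadratic terms to modifier adaptation, which turns it into an inner-approximation method [15,1]. They observed slow progress in their case study and left the speed of convergence outside their analysis. Feasible methods of this type are known to reach an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ iterations, see e.g. [4].

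The available lower bounds do not tell whether this can be improved for a plant with a few bounded inputs. The examples of Cartis et al. [8] concern particular algorithms. The bound $\Omega(\varepsilon^{-2})$ of Carmon et al. [7] holds for all algorithms, but in a dimension that grows with $1/\varepsilon$. It has recently been obtained on the whole space for fixed $n\ge7$ [21], and up to logarithms for $n\ge6$ [20]. On a fixed box, however, the exponent 2 can be beaten in every dimension, as shown by Vavasis [16] and improved in [5,12]. These faster methods evaluate the cost on grids, regardless of whether it increases.

The main contribution of this paper is a lower bound for *all* deterministic schemes that guarantee a nonincreasing cost at every applied input. We also show that the scheme of [14] attains it. The table compares the result with known bounds for box-constrained problems without this guarantee.

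| Inputs | Cost may increase | Cost may not increase (this paper) |
|---|---|---|
| $n=1$ | $O(\log(1/\varepsilon))$, bisection | $\Theta(\varepsilon^{-1})$ |
| $n=2$ | $\Theta(\varepsilon^{-1/2})$ [16,12] | $\Theta(\varepsilon^{-2}/\log^2(1/\varepsilon))$ |
| $n=3$ | $O(\varepsilon^{-1})$ [12] | $\Theta(\varepsilon^{-2})$ |
| $n\ge4$ | $O(\varepsilon^{-2+4/(n+1)}\log(1/\varepsilon))$ [5] | $\Theta(\varepsilon^{-2})$ |

The proof borrows two ideas. The first is to fold a long descending curve into a small box, as in the constructions of Whitney [18] and of Besicovitch and Schoenberg [3]. The resulting planar size recursion is familiar from circuit layout [13]. The second is to let an adversary continue a path through unexplored space [11,16]. What we add is a hierarchy of obstacles that force a monotone scheme either to pay for a long search or to descend to a level from which only short steps are possible.

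Section 2 defines the plants and schemes under study. Section 3 proves the lower bound, and Section 4 proves the matching upper bound. Section 5 discusses the scope of the results, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Plant assumptions

The plant problem is
$$\min_u\ \Phi_p(u)\quad\text{s.t.}\quad G_{p,i}(u)\le0,\ \ i=1,\dots,n_g,\qquad u\in\mathcal U=[0,1]^n .$$
We write $H_{p,j}(u)\le0$ for all constraints, including the bounds $-u_i\le0$ and $u_i-1\le0$. Fix $n$, $n_g$ and $0<\sigma\le1/(2\sqrt n)$.

**Assumption 1** *(Plant class).* The class $\mathcal P$ consists of the plants with the following properties:

a) $\Phi_p$ and $G_{p,i}$ are twice continuously differentiable on $\mathcal U$, and their gradients and Hessians have norm at most 1.

b) For all feasible $u$ and all $\nu\ge0$,
$$\Big\|\sum_j\nu_j\nabla H_{p,j}(u)\Big\|+\sum_j\nu_j|H_{p,j}(u)|\ \ge\ \sigma\sum_j\nu_j .$$

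Condition a) is a normalization. By compactness, the linear independence constraint qualification assumed in [14] implies b) for some $\sigma>0$. Condition b) also holds when all $G_{p,i}\equiv-1$. To see this, let $\alpha_i,\beta_i$ be the multipliers of the two bounds on $u_i$. They contribute at least $\sum_i\big(|\alpha_i-\beta_i|/\sqrt n+\min\{\alpha_i,\beta_i\}\big)$ to the left-hand side.

**Definition 1** *($\varepsilon$-KKT point).* A feasible $u$ is an $\varepsilon$-KKT point if there is $\nu\ge0$ with
$$\Big\|\nabla\Phi_p(u)+\sum_j\nu_j\nabla H_{p,j}(u)\Big\|\le\varepsilon,\qquad\sum_j\nu_j|H_{p,j}(u)|\le\varepsilon^2 .$$

### 2.2. Admissible schemes

**Definition 2** *(Admissible scheme).* A deterministic scheme assigns to each plant and each feasible $u_0$ a sequence $u_1,u_2,\ldots\in\mathcal U$, using only local information. That is, if a second plant coincides with the first near each of $u_0,\dots,u_{k-1}$, then it yields the same $u_1,\dots,u_k$. The scheme is *admissible* if, for all plants in $\mathcal P$, all iterates are feasible and $\Phi_p(u_k)\le\Phi_p(u_{k-1})$ for all $k\ge1$.

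A scheme may thus use any model, unlimited memory and computation, the value of $\varepsilon$, and exact plant derivatives of all orders. Every input at which it takes a measurement counts as an iterate.

### 2.3. Notation and an extension theorem

Let
$$R_1(\varepsilon)=\varepsilon^{-1},\qquad R_2(\varepsilon)=\frac{\varepsilon^{-2}}{\log^2(1/\varepsilon)},\qquad R_n(\varepsilon)=\varepsilon^{-2}\quad(n\ge3).$$
The letters $c$ and $C$ denote positive constants that may change from line to line. "Smooth" means $C^\infty$. We fix a smooth function $\chi$ with $\chi=1$ on $(-\infty,\frac12]$, $\chi'<0$ on $(\frac12,1)$, and $\chi=0$ on $[1,\infty)$.

**Lemma 1** (Extension [17,10]). *Let $E\subset\mathbb R^n$ be closed. Let $f:E\to\mathbb R$ and $g:E\to\mathbb R^n$ satisfy, for all $x,x'\in E$,*
$$|f(x')-f(x)-g(x)^{\mathsf T}(x'-x)|\le A\|x'-x\|^2,\qquad\|g(x')-g(x)\|\le A\|x'-x\| .$$
*Then $f$ has a differentiable extension to $\mathbb R^n$ whose gradient equals $g$ on $E$ and is $CA$-Lipschitz, where $C$ depends only on $n$.*

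## 3. A lower bound for all admissible schemes

The hard cost function is a gently sloping channel that is folded into a small box. A channel alone is not enough, since a scheme could keep its cost high and travel along the banks, where large gradients permit long steps. We therefore block the channel with dams and decide only afterwards where each dam has a gate.

In this section, constants depend only on $n$, and $u_0$ is the center of $\mathcal U$.

### 3.1. The cost of a step

We work with rescaled plants
$$\Phi_p(u)=\theta L^{-2}f\big(L(u-u_0)\big),\qquad G_{p,i}\equiv-1, \tag{1}$$
and rescaled iterates $x_k=L(u_k-u_0)$. For $k\ge1$, choose a point nearest to $x_k$ among $x_0,\dots,x_{k-1}$ and call it the *parent* of $x_k$. Let $\eta_k$ be the distance between the two.

**Lemma 2** (Cost of a step). *Let $B\ge1$. For every sufficiently large $K$, there is $\theta>0$, depending only on $n$ and $K$, with the following property. Let $L\ge1$, and let $f$ be smooth with $\|\nabla f(0)\|\le1$ and $\|\nabla^2f\|\le B$. Then (1) belongs to $\mathcal P$, and every admissible scheme satisfies*
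$$K\eta_k^2\le f(x_{k-1})-f(x_k),\qquad\eta_k\le\frac2K\|\nabla f(x_j)\|, \tag{2}$$
*where $x_j$ is the parent of $x_k$.*

**Proof.** Choose $c_0>0$ such that, for $0<\eta\le\sqrt n$, the function $u\mapsto c_0\eta^2\chi(2\|u\|/\eta)$ has gradient and Hessian of norm at most $\frac12$. Set $\theta=c_0/K$. For large $K\ge B$, the cost in (1) also has gradient and Hessian of norm at most $\frac12$ on $\mathcal U$.

We may assume $\eta_k>0$. Add to $\Phi_p$ the above function with $\eta=\eta_k/L$, centered at $u_k$. The new plant belongs to $\mathcal P$ and agrees with the old one near $u_0,\dots,u_{k-1}$, so the scheme applies $u_k$ to it as well. Admissibility gives $\Phi_p(u_k)+c_0\eta^2\le\Phi_p(u_{k-1})$, which is the first inequality.

Since $f(x_{k-1})\le f(x_j)$, Taylor's formula then gives $K\eta_k^2\le\|\nabla f(x_j)\|\eta_k+B\eta_k^2/2$. The second inequality follows. □

### 3.2. A folded channel

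Let $n\ge2$. For each *level* $q\ge0$, set
$$r_q=2^{q/2},\qquad g_q=200r_q,\qquad\ell_q=\begin{cases}(q+1)r_q,&n=2,\\ r_q,&n\ge3,\end{cases}\qquad w_q=\sqrt{\ell_q}.$$
A *cell* of level $q$ is a congruent copy of the box $[0,D_q^1]\times\prod_{i\ge2}[-D_q^i/2,D_q^i/2]$, where $D_0^i=g_0$ and
$$D_q^1=2D_{q-1}^n+5g_q,\qquad D_q^i=D_{q-1}^{i-1}+4g_q\quad(2\le i\le n).$$
Its *axis* is the directed segment from $0$ to $(D_q^1,0,\dots,0)$.

Applying the recursion $n$ times gives $g_q\le D_q^i-2D_{q-n}^i\le Cg_q$ for $q\ge n$. Hence $D_q^i$ lies between 1 and $C$ times $g_q\sum_{0\le j\le q/n}2^{j(1-n/2)}$, and so
$$100\,\ell_q\le D_q^i\le C\ell_q. \tag{3}$$
This sum is the source of the logarithm for $n=2$.

A cell of level $q\ge1$ contains two *children* of level $q-1$. Write $g=g_q$ and $D=D_{q-1}^n$. In the first coordinate, the children occupy $[2g,2g+D]$ and $[3g+D,3g+2D]$, with midpoints $z_1$ and $z_2$. In coordinate $i\ge2$, they are centered and have side $D_{q-1}^{i-1}$. Their axes are thus parallel to the second coordinate direction.

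To *refine* the cell is to replace its axis by the polygon, in the plane of the first two coordinates, with vertices
$$\begin{gathered}(0,0),\ (g,0),\ (g,-h),\ (z_1,-h),\ (z_1,h),\\ (z_2,h),\ (z_2,-h),\ (D_q^1-g,-h),\ (D_q^1-g,0),\ (D_q^1,0),\end{gathered}$$
where $h=D_{q-1}^1/2+g$. The fourth and sixth edges contain the axes of the children and determine their directions. The following distances are all at least $g$:

- between non-adjacent edges, and between the two children;
- between a child and any edge that does not pass through it;
- between the boundary of the cell and a child or an edge other than the first and last.

We round each corner, within distance $20r_q$ of the vertex, by a fixed smooth convex arc scaled by $r_q$, with curvature at most $1/(10r_q)$.

Take a *root* cell of level $Q$ whose axis starts at the origin, and prolong its axis to a full line. Refine the root, and then any number of children of refined cells. This yields a smooth curve $\Gamma(s)$, parameterized by arc length with $\Gamma(0)=0$. The *level at $s$* is that of the smallest refined cell containing $\Gamma(s)$. For this purpose, the whole space counts as a refined cell of level $Q+1$, whose polygon is the line and whose only child is the root.

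If the level at $s$ is $q$, put $\ell(s)=\ell_q$, $w(s)=w_q$ and $r(s)=r_q$, with one exception that makes $r$ smooth. On the first and last edges of a refined cell, $r=r_{q+1}$ within distance $g_q/4$ of the cell boundary, and $r$ decreases to $r_q$ by distance $g_q/2$. We arrange that $|r'|\le\frac1{10}$ and $|r''|\le C/r$.

By (3), a polygon of level $q$ has length at most $C\ell_q$. Hence the part of $\Gamma$ in a cell of level $q$ has length at most $C\sum_{j\le q}2^{q-j}\ell_j\le Cr_q^2$. Since $\ell_q$ grows geometrically, we can also fix a constant $M\ge10$ such that, for all $q$,
$$10\,\ell_{q+1}+\sum_{j=1}^{q+1}(\text{length of a polygon of level }j)\le M\ell_q. \tag{4}$$

Let $e_1(s),\dots,e_{n-1}(s)$ be the orthonormal normal frame obtained from a fixed frame at $s=0$ by solving $e_i'=-(e_i^{\mathsf T}\Gamma'')\Gamma'$. Define coordinates $(s,y)\in\mathbb R\times\mathbb R^{n-1}$ by
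$$x=\Gamma(s)+\sum_iy_ie_i(s), \tag{5}$$
and let $\mathcal T_\lambda$ be the image of $\{\|y\|\le\lambda r(s)\}$.

**Lemma 3** (Channel geometry). *For every choice of refined cells, the following hold.*

a) *On $\{\|y\|\le5r(s)\}$, the map (5) is injective, its Jacobian has singular values in $[\frac12,\frac32]$, and its second derivatives are bounded by $C/r(s)$.*

b) *For $x,x'\in\mathcal T_4$, either the segment joining them lies in $\mathcal T_5$, or*
$$r(s)^2+r(s')^2+|s-s'|\le C\|x-x'\|^2 .$$

**Proof.** We have $\partial x/\partial s=(1-\sum_iy_ie_i^{\mathsf T}\Gamma'')\Gamma'$ and $\partial x/\partial y_i=e_i$. The derivative bounds follow from the scaling of the corners.

Given $s\ne s'$, let $q$ be the level of the smallest refined cell containing both $\Gamma(s)$ and $\Gamma(s')$. Then $r(s),r(s')\le\sqrt2\,r_q$. If $\|\Gamma(s)-\Gamma(s')\|\ge20r_q$, the two cross-sections of $\mathcal T_5$ are at least $5r_q$ apart.

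Otherwise, the distances listed above leave two possibilities. Either both points lie outside the refined children, on the same edge or near a common corner, or one lies just outside a refined child and the other on the adjoining first or last edge of that child. In both cases $\max\{r(s),r(s')\}\ge r_q$. Moreover, the arc between the points is planar and convex, turns by at most $\pi/2$, and has curvature at most $1/(10r_q)$. Two normal hyperplanes of such an arc can meet only at distance at least $10r_q$ from their base points. Since $5\sqrt2<10$, the cross-sections are disjoint, which proves a).

By a) and $|r'|\le\frac1{10}$, a segment of length at most $r(s)/10$ starting at $x\in\mathcal T_4$ stays in $\mathcal T_5$. So if the segment in b) leaves $\mathcal T_5$, then $\|x-x'\|\ge r_q/10$ in all the cases above. Finally, $|s-s'|\le Cr_q^2+\|x-x'\|$, where the last term is needed only outside the root. This proves b). □

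### 3.3. Dams and gates

Fix $q_0$ such that $w_q\ge3$ and $r_q\ge2Mw_q$ for all $q>q_0$. Only cells of level above $q_0$ will be refined.

In each refined cell of level $q$, reserve a straight stretch of length $10\ell_q$ on the third edge and another on the fifth edge. These fit by (3). We call them the *sites* preceding the first and second child.

On a site that begins at $s=\bar s$, the coordinates (5) are Cartesian. There we drop the index $q$ and set $X=(s-\bar s)/\ell\in[0,10]$. Fix smooth nonnegative functions $a,b,t$ with compact support in $(0,10)$, and a smooth function $\Pi$, such that:

- $a$ and $b$ are nondecreasing for $X\le8$ and nonincreasing for $X\ge8$;
- $a=0$ for $X\le2$, $a'\ge2$ on $[3,7]$, $a(6)\le8$, and $a(7)\ge2M$;
- $b=0$ for $X\le4$, and $b(5)\ge2M$;
- $t=0$ outside $(1,4)$, $t=1$ on $[2,3]$, $t\le1$, and $|t'|\le2$;
- $\Pi:\mathbb R\to[0,1]$ is 4-periodic, equals 0 within distance 1 of $4\mathbb Z$, and equals 1 at distance at least $\frac32$ from $4\mathbb Z$.

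The *closed dam* is
$$W_0=\ell\,\big[a(X)+b(X)\Pi(y_1/w)\big].$$
Its second term divides the channel into parallel lanes. For an integer $1\le m\le r/(8w)$, let $\rho=\|y-(4mw,0,\dots,0)\|$, and define
$$Z_m=\chi(\rho/w),\qquad S_m=\frac1{16}\,\chi\Big(\frac{\|y\|-r}{w}\Big)\Big(2r-\sqrt{w^2+\rho^2}\Big).$$
Note that $0\le S_m\le r/8\le\ell/8$. The *dam with gate $m$* is
$$W_m=W_0-\ell\,a(X)Z_m-t(X)S_m. \tag{6}$$
The first correction cuts through the dam in lane $m$. The second tilts the floor in front of the dam toward that lane.

A *configuration* specifies the refined cells and, for each site, either no dam, the closed dam, or a dam with a gate. Let $W$ be the sum of its dam terms. Fix a smooth $v$ with $v=0$ on $(-\infty,0]$, $0\le v''\le2$, and $v''=2$ on $[1,\infty)$. Set
$$f=-s+v\big(\|y\|-r(s)\big)+W(s,y). \tag{7}$$
A point of $\mathcal T_3$ is called *low* if $f+s\le M\ell(s)$.

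**Lemma 4** (Properties of the cost). *There are constants $B,C_1,c_1$, independent of $Q$ and of the configuration, such that the following hold.*

a) *The restriction of (7) to $\mathcal T_3$ has a smooth extension to $\mathbb R^n$ with $\|\nabla^2f\|\le B$.*

b) *Every low point lies in $\mathcal T_2$ and satisfies $\|\nabla f\|\le C_1w(s)$.*

c) *If no dam is closed, then $\|\nabla f\|\ge c_1$ at every low point.*

**Proof.** Part a). Since $r\le\ell=w^2$ on a site, the dam terms are $O(w^2)$, their first derivatives are $O(w)$, and their second derivatives are $O(1)$. With Lemma 3a), this gives on $\mathcal T_5$
$$|f+s|\le Cr(s)^2,\qquad\|\nabla f\|\le Cr(s),\qquad\|\nabla^2f\|\le C .$$
By Lemma 3b), the hypotheses of Lemma 1 hold on $\mathcal T_4$. Indeed, Taylor's formula applies if the segment lies in $\mathcal T_5$, and the first two bounds suffice otherwise.

Let $F$ be the extension, and let $\tilde F$ be a symmetric mollification of $F$. Let $\zeta$ be a smooth cutoff with bounded derivatives, equal to 1 on $\mathcal T_3$ and supported in the interior of $\mathcal T_4$. As the mollification radius tends to zero, $F-\tilde F$ and its gradient tend to zero uniformly. For a small radius, $\tilde F+\zeta(F-\tilde F)$ is therefore the required extension.

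Part b). At a low point, $v\le(M+1)\ell(s)$. Hence $\|y\|-r(s)\le1+\sqrt{M+1}\,w(s)\le r(s)$ and $v'\le Cw(s)$. Both claims follow.

Part c). Away from the dams, the derivative of (7) along the coordinate vector $(1,r'y/\|y\|)$, or $(1,0)$ if $y=0$, equals $-1$. Thus $\|\nabla f\|\ge\frac12$.

On a dam with gate $m$,
$$\partial_sf=-1+(1-Z_m)a'+b'\Pi+e,\qquad|e|\le\tfrac14 .$$
Also, $\Pi=0$ wherever $\rho\le w$. Let $\partial_\rho$ denote the derivative in $y$ along rays from the center of lane $m$. This center has norm at most $r/2$, so $\partial_\rho\|y\|\ge\frac13$ for $\|y\|\ge r$. Consequently $v$, $-Z_m$ and $-S_m$ are nondecreasing along these rays. With $A=\max a'$, the following five cases are exhaustive.

1. If $X\le2$ or $X\ge8$, then $\partial_sf\le-\frac34$.
2. If $1-Z_m\le1/(4A)$, then $\Pi=0$ and $\partial_sf\le-\frac12$.
3. If $2\le X\le3$ and $Z_m<1$, then $b=0$, $t=1$ and $\rho>w/2$. For $\|y\|\le r+w/2$, the term $-S_m$ gives $\partial_\rho f\ge1/(16\sqrt5)$. For larger $\|y\|$, the term $v$ gives $\partial_\rho f\ge(w-2)/3\ge\frac13$.
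4. If $3\le X\le8$ and $1/(4A)\le1-Z_m\le\frac34$, then $\partial_\rho f\ge w\,a(3)\,|\chi'(\rho/w)|\ge c$.
5. If $3\le X\le8$ and $1-Z_m\ge\frac34$, then a low point has $X<7$, because $\frac34a(7)>M$. Hence $\partial_sf\ge-1+\frac32-\frac14=\frac14$. □

### 3.4. The lower bound

We can now play the construction against an arbitrary scheme.

**Theorem 1** (Lower bound). *For each $n\ge1$, there are $c,\varepsilon_0>0$, depending only on $n$, with the following property. For every $0<\varepsilon\le\varepsilon_0$ and every admissible deterministic scheme, there is a plant in $\mathcal P$, with a smooth cost and $G_{p,i}\equiv-1$, on which the scheme started at the center of $\mathcal U$ produces no $\varepsilon$-KKT point $u_k$ with $k\le cR_n(\varepsilon)$.*

**Proof.** Let $n\ge2$ until the last step, and let $Q>q_0$. Apply Lemma 2 with the constant $B$ of Lemma 4 and with $K>\max\{20C_1,256M\}$. Fix $L\ge1$. Each configuration then defines a plant through (1), with $f(x_0)=0$.

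*Step 1: The adversary.* We build the configuration in the direction of increasing $s$, by visiting the root according to the following rule.

> **Visit of a cell.** If its level is at most $q_0$, do nothing. Otherwise refine it and, for each child in turn, play a round at the site preceding that child. If the round is *short*, visit the child. If it is *long*, end the visit of the present cell.

Consider a round at a site of level $q$ that begins at $\bar s$. Let $k_0$ be the index at which the previous round ended, with $k_0=0$ for the first round. Install the closed dam and run the scheme on the resulting plant. The round ends at the first index $k_1>k_0$ such that
$$f(x_{k_1})<\tau:=-\bar s+10\ell\qquad\text{or}\qquad k_1=k_0+2^q .$$
It is short if the first condition holds, and long otherwise. We then replace the closed dam by a dam with a gate.

We show by induction over the rounds that the gate can be chosen so that:

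> **(I)** The iterates $x_0,\dots,x_{k_1}$ are unchanged by the replacement, are low, and have $s\le\bar s+7\ell$. After a short round, $f(x_{k_1})<\tau$ still holds.

All later changes of the configuration occur beyond the end of this site. They do not alter $f$ near these iterates, and so they do not alter the iterates either.

*Step 2: The cost at the start of a round.* We claim that
$$f(x_{k_0})+s\le M\ell(s)\qquad\text{for all }s\le\bar s+10\ell. \tag{8}$$
For $s\le0$, this follows from $f(x_{k_0})\le0$.

For $s>0$, consider the last site that begins at some $s^*\le s$ and had a short round. If there is none, then $[0,s]$ lies on the root polygon, and (4) gives (8). Otherwise, let $p$ be the level of that site. By (I) and monotonicity, $f(x_{k_0})\le-s^*+10\ell_p$.

A child is refined only after a short round at the site preceding it. Hence the only refined cell that $\Gamma$ can enter between $s^*$ and $s$ is the child following the site at $s^*$. On this interval, the level therefore drops at most once, by one, and $\Gamma$ uses at most one polygon of each level. All these levels, including $p$, exceed the level at $s$ by at most one. Now (4) gives $s-s^*+10\ell_p\le M\ell(s)$, which proves (8).

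*Step 3: The closed dam confines the scheme.* Suppose that $k>k_0$ and that $x_0,\dots,x_{k-1}$ are low with $s\le\bar s+7\ell$. This holds for $k=k_0+1$. Let $x_j$ be the parent of $x_k$. By (2) and Lemma 4b),
$$\eta_k\le w(s_j)/10\le r(s_j)/10. \tag{9}$$
Thus $x_k\in\mathcal T_3$ and $s_k\le s_j+r(s_j)/5$. Since $s+r(s)/5$ increases with $s$, we get $s_k<\bar s+8\ell$.

By (8) and $f(x_k)\le f(x_{k_0})$, the point $x_k$ is low. The closed dam has no low point with $7\le X\le8$, so $s_k\le\bar s+7\ell$. By induction, these properties and (9) hold throughout the round.

*Step 4: Some lane remains unexplored.* Call lane $m$ *explored* if some $x_k$ with $k_0<k<k_1$ has $\rho\le w$ and $X>6$. Follow the parents of such an iterate back until $X<5$.

By the estimates of Step 3, the parent of a point with $X\ge5$ lies on the same site. Each link of this chain therefore has length at most $w/10$. For $5\le X\le7$, the slabs where $\Pi=1$ have width at least $w$ and contain no low point. Hence the chain points with $X\ge5$ all satisfy $|y_1-4mw|<3w/2$.

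These points have indices strictly between $k_0$ and $k_1$, and their values $\eta_k$ sum to at least $\ell$. Different lanes give disjoint sets of such points. If $J\ge1$ lanes are explored, then the Cauchy–Schwarz inequality, (2) and (8) give
$$J\ell\le\sum_{k_0<k<k_1}\eta_k\le\Big(2^q\,\frac{f(x_{k_0})-\tau}{K}\Big)^{1/2}\le r\sqrt{M\ell/K}.$$
So $J<r/(16w)\le\lfloor r/(8w)\rfloor$, and some lane $m$ is unexplored. We put the gate there.

By (6), $W_m-W_0$ is nonpositive. Within the site, it is supported in the union of the three closed sets
$$\{X\le4,\ \|y\|\le r+w\},\qquad\{X\le6,\ \rho\le w\},\qquad\{X\ge6,\ \rho\le w\}.$$
On the first two, the cost with the closed dam is at most $-\bar s+9\ell<\tau$. They therefore contain no $x_k$ with $k_0<k<k_1$. Neither does the third, by the choice of $m$. The iterates with $k\le k_0$ lie before the site.

Thus $f$ is unchanged near $x_0,\dots,x_{k_1-1}$. The scheme still selects $x_{k_1}$, where the cost has not increased. This proves (I).

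*Step 5: Counting.* Let $N_q$ be the least number of iterations consumed by a visit of a cell of level $q$. A visit of level $q>q_0$ contains either a long round at one of its own sites or visits of both children. Hence
$$N_{q_0+1}\ge1,\qquad N_q\ge\min\{2^q,2N_{q-1}\},$$
and so $N_Q\ge2^{Q-q_0-1}$. The final configuration has no closed dam. By (I), (3) and Lemma 4c), its iterates satisfy
$$\|\nabla f(x_k)\|\ge c_1,\qquad\|x_k\|\le C_2\ell_Q\qquad\text{for }k\le2^{Q-q_0-1},$$
for a constant $C_2$.

*Step 6: Scaling.* For small $\varepsilon$, take $L=\theta c_1/(2\varepsilon)$, and take the largest $Q$ with $C_2\ell_Q\le L/4$. The definition of $\ell_Q$ gives $2^Q\ge cR_n(\varepsilon)$.

The corresponding inputs $u_k$ lie in $[\frac14,\frac34]^n$ and satisfy $\|\nabla\Phi_p(u_k)\|\ge2\varepsilon$. At such a point, multipliers as in Definition 1 would sum to at most $4\varepsilon^2$. This would force $2\varepsilon\le\varepsilon+4\varepsilon^2$, which is false for $\varepsilon<\frac14$.

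For $n=1$, take $f(x)=-x$, $K\ge2$ and $L=\theta/(2\varepsilon)$. Then (2) gives $|x_k|\le k$, and the same argument applies to all $k\le L/4$. □

## 4. Modifier adaptation attains the lower bound

### 4.1. The scheme

The scheme of [14] is
$$u_{k+1}=\arg\min\big\{\Phi_k^{\rm U}(u):\ G_{i,k}^{\rm U}(u)\le0,\ i=1,\dots,n_g,\ u\in\mathcal U\big\}. \tag{10}$$
The functions $\Phi_k^{\rm U}$ and $G_{i,k}^{\rm U}$ are convex, bound the plant functions from above, and match them to first order at $u_k$. We assume that, for fixed $\mu,\Lambda>0$,
$$\mu I\preceq\nabla^2\Phi_k^{\rm U}\preceq\Lambda I,\qquad0\preceq\nabla^2G_{i,k}^{\rm U}\preceq\Lambda I. \tag{11}$$

In [14, Eq. (24)], each of these functions is a model function plus first-order modifiers plus $\frac\delta2\|u-u_k\|^2$. If the model Hessians have norm at most $\Lambda_0$, any fixed $\delta\ge\Lambda_0+1$ meets all the requirements for all plants in $\mathcal P$.

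In this section, constants may depend on $n,n_g,\sigma,\mu$ and $\Lambda$.

### 4.2. Counting nearly optimal cost values

The upper bound is the usual sufficient-decrease argument for $n\ge3$. For $n=2$, we need a quantitative form, in the spirit of [19], of Sard's theorem for functions with Lipschitz gradient [2].

**Lemma 5** (Planar area estimate). *There is an absolute constant $\kappa>0$ with the following property. Let $f:\mathbb R^2\to\mathbb R$ have a 1-Lipschitz gradient. Let $E$ consist of $4^m$ points at which $\|\nabla f\|\le1$ and whose values differ pairwise by at least 1. Then the $2^m$-neighborhood of $E$ has area at least $\kappa(m+1)^24^m$.*

**Proof.** We use induction on $m$. The case $m=0$ holds for $\kappa\le\pi$.

Let $d(x)=\operatorname{dist}(x,E)$, fix $0\le j<m$, and put $\rho=2^j$. Split $E$, in order of increasing value, into $4^{m-j}$ blocks of $4^j$ points. Let $I_i$ be the smallest interval containing the values of block $i$, and set
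$$\psi_i=\chi\Big(\frac{\operatorname{dist}(f,I_i)}{4\rho^2}\Big)\,\chi\Big(\frac d{2\rho}\Big).$$
Since $\rho+\rho^2/2\le2\rho^2$, we have $\psi_i=1$ on the $\rho$-neighborhood of block $i$. The planar Sobolev inequality $\|\psi\|_{L^2}\le\|\nabla\psi\|_{L^1}$ and the induction hypothesis give
$$\int\|\nabla\psi_i\|\ge\sqrt\kappa\,(j+1)2^j .$$

Any value of $f$ is within $4\rho^2$ of at most ten of the intervals $I_i$. Moreover, $\|\nabla f\|\le1+d$, and the second factor of $\psi_i$ varies only where $d\ge\rho$. Therefore $\sum_i\|\nabla\psi_i\|\le C(1+d)\rho^{-2}$ almost everywhere, and the sum vanishes where $d>2\rho$. Summing over the blocks and multiplying by $2^j$ yields
$$\sqrt\kappa\,(j+1)4^m\le C\int_{d\le2^{j+1}}2^{-j}(1+d).$$

Now sum over $j<m$. At each point, the terms $2^{-j}(1+d)$ with $2^{j+1}\ge d$ add up to at most 6. Hence $\{d\le2^m\}$ has area at least $\sqrt\kappa\,(m+1)^24^m/(24C)$. The induction closes if $\sqrt\kappa\le1/(24C)$. □

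**Lemma 6** (Separated KKT values). *Let the plant belong to $\mathcal P$, and let $0<\gamma\le\sigma/2$. A set $E$ of $\gamma$-KKT points whose costs differ pairwise by at least $\gamma^2$ has at most $CR_n(\gamma)$ elements.*

**Proof.** The cost varies by at most $\sqrt n$ on $\mathcal U$, so $|E|\le C\gamma^{-2}$. This settles $n\ge3$.

By Assumption 1b), the multipliers of a point $u\in E$ sum to at most $3/\sigma$. Let $\mathcal L$ be the corresponding Lagrangian. If $u'\in E$ and $\|u'-u\|\le\gamma$, then
$$\Phi_p(u')\ge\mathcal L(u')\ge\mathcal L(u)-C\gamma^2\ge\Phi_p(u)-C\gamma^2 .$$
By symmetry, a set of diameter $\gamma$ contains at most $C$ points of $E$. This settles $n=1$.

Let $n=2$, and consider first the points of $E$ where $H_{p,j}\ge-\gamma$ for a given $j$. There $\|\nabla H_{p,j}\|\ge\sigma/2$. Divide $\mathcal U$ into at most $C$ squares of side at most $\sigma/8$. In a square containing such a point, one partial derivative of $H_{p,j}$ has modulus at least $\sigma/8$ throughout, so $\{|H_{p,j}|\le2\gamma\}$ has area at most $C\gamma$ in that square. These points therefore meet at most $C/\gamma$ squares of a subdivision with mesh between $c\gamma$ and $\gamma/2$. Their number is at most $C/\gamma$.

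At the remaining points, the multipliers sum to at most $\gamma$, so $\|\nabla\Phi_p\|\le2\gamma$. Extend $\Phi_p$ to the plane by Lemma 1, and set $f(x)=\Phi_p(\gamma x)/(C\gamma^2)$ with $C$ large. A fixed fraction of these points, chosen in order of value and $4^m$ in number, satisfies the hypotheses of Lemma 5. They lie in a square of side $1/\gamma$, and $2^m\le C/\gamma$. Thus
$$\sqrt\kappa\,(m+1)2^m\le1/\gamma+2^{m+1}\le C/\gamma,$$
which gives $4^m\le CR_2(\gamma)$. □

### 4.3. Optimality

**Theorem 2** (Matching upper bound). *Under (11), the scheme (10) is admissible. There is a constant $C$, depending only on $n,n_g,\sigma,\mu,\Lambda$, such that, for every plant in $\mathcal P$, every feasible $u_0$ and every $0<\varepsilon\le\sigma/2$, the scheme reaches an $\varepsilon$-KKT point within $CR_n(\varepsilon)$ iterations.*

**Proof.** Feasibility and monotonicity follow from the upper-bounding property, as in [14]. Put $h_k=\|u_{k+1}-u_k\|$ and $\Delta_k=\Phi_p(u_k)-\Phi_p(u_{k+1})$. Strong convexity gives $\Delta_k\ge\mu h_k^2/2$.

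By Assumption 1b) and Gordan's theorem, some direction strictly decreases all constraints active at $u_k$. Hence (10) has a strictly feasible point, and its solution has multipliers $\nu$. At $u_{k+1}$, the upper-bounding functions differ from the plant functions by at most $Ch_k^2$ in value and $Ch_k$ in gradient. Thus, at $u_{k+1}$,
$$\Big\|\nabla\Phi_p+\sum_j\nu_j\nabla H_{p,j}\Big\|\le C(1+\|\nu\|_1)h_k,\qquad\sum_j\nu_j|H_{p,j}|\le C\|\nu\|_1h_k^2 .$$
If $h_k$ is below a small constant, these bounds and Assumption 1b) imply $\|\nu\|_1\le C$. For larger $h_k$, we use that every feasible point is a 1-KKT point. In both cases, $u_{k+1}$ is a $C_3\sqrt{\Delta_k}$-KKT point for a constant $C_3$.

Suppose that none of $u_1,\dots,u_N$ is an $\varepsilon$-KKT point. Group the indices $k<N$ according to
$$\gamma/2<C_3\sqrt{\Delta_k}\le\gamma,\qquad\gamma=2\varepsilon,4\varepsilon,\dots$$
Within a group, the points $u_{k+1}$ are $\gamma$-KKT points whose costs differ pairwise by at least $\gamma^2/(4C_3^2)$. For $\gamma\le\sigma/2$, apply Lemma 6 to every $\lceil4C_3^2\rceil$-th point. This bounds the size of the group by $CR_n(\gamma)$. The other groups contain at most $C$ indices in total, because the cost has bounded range. Summing over the dyadic values of $\gamma$ gives $N\le CR_n(\varepsilon)$. □

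## 5. Discussion

Theorem 1 applies to second-order modifiers [9], to surrogates built from all past data, and to the adaptation of the Hessian bounds suggested in [14]. As long as such a deterministic variant keeps the guarantees on $\mathcal P$, it can improve the worst case of (10) by a constant factor at most. The process constraints of the hard plants are constant, so the slowness is caused by the monotonicity guarantee alone.

The result has three limits. First, it concerns the worst case as $\varepsilon\to0$, and its constants are far from optimized. It does not exclude large gains on convex plants or on a particular process. Second, a method that tries an input and rejects it after observing a higher cost is not admissible, and is not covered. Third, the adversary simulates the scheme, so the proof does not cover randomized schemes.

## 6. Conclusions

For the plant class of Assumption 1 and each fixed number of inputs, this paper has determined, up to constants, the worst-case number of iterations of deterministic feasible and monotone RTO. The modifier-adaptation scheme of [14] has the optimal order in every dimension, and three bounded inputs already force the full order $\varepsilon^{-2}$. It remains to determine how much can be gained by randomization, and how the iteration count decreases when a small increase of the cost is tolerated.
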